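# CALM: Sharp Asymptotic Limits of Variance Reduction for Guaranteed Predictive Inference under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the variance of training-conditional coverage can be reduced under covariate shift while keeping distribution-free marginal coverage. The training data are IID, the likelihood ratio is known and bounded, and the scores are continuous. Suppose that a working assumption, given by moment conditions, would lower the asymptotic variance of weighted conformal prediction from $\sigma_0^2+\sigma_1^2$ to $\sigma_0^2$. An example is that the shift leaves the score distribution unchanged. We consider methods that converge to the oracle set and stay valid when the assumption is false. Their smallest asymptotic mean squared coverage error, locally uniformly over laws that satisfy the assumption, is $\sigma_0^2+\sigma_1^2/e$. For methods that are valid under weighted exchangeability, as conformal methods are, it is $\sigma_0^2+\sigma_1^2/2$. We determine the whole trade-off between overcoverage and variance for both classes. We propose **CALM**, **C**alibration at an **A**djusted **L**evel of **M**iscoverage, which is valid in finite samples. For a fixed score and a suitable pilot estimate, it comes arbitrarily close to both limits. The same adjustment preserves the guarantee of the weighted jackknife+ (JAW) for every symmetric algorithm. The gains hold where the assumption is true, and some nearby laws pay for them.

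## 1 Introduction

**The cost of weighting.** Likelihood-ratio weights restore the coverage of conformal prediction [Tibshirani et al., 2019] and of the jackknife+ [JAW, 2022] under covariate shift. These guarantees average over the training data, but an auditor has only one training set. The JAW paper reports that coverage varies more from one training set to another as the shift grows, and it leaves the reduction of this variance as an open problem.

**Assumptions that one would like to use.** Much of this variance is often unnecessary. If the predictor's errors have the same distribution in both populations, the weights add noise and correct nothing. An auditor may believe this without being willing to rest a guarantee on it. How much of the benefit of a correct assumption is available to a method that must remain valid when the assumption fails?

**Independence and exchangeability.** Conformal methods respect the error budget $\alpha$ on every unordered sample separately. Independent data allow a method to overspend on some samples and recover the excess on others, without knowing the distribution. We show that this freedom changes the first-order behavior of coverage, and we compute by how much.

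**Our contributions are as follows.** They assume IID training data and a known, bounded likelihood ratio. Items 2–4 are asymptotic and assume continuous scores and the conditions of Section 2.4.

1. We introduce CALM, which calibrates at a data-dependent level. It has coverage $1-\alpha$ with any fixed score, and $1-2\alpha$ inside JAW with any symmetric algorithm.
2. Among valid methods that converge to the oracle set, at least a fraction $1/e$ of the removable variance remains in the mean squared error. For conformal-type methods the fraction is $1/2$. With a fixed score and a suitable pilot estimate, CALM approaches both bounds.
3. We find the full frontier for such methods. At a mean overcoverage of $b$ standard units, the remaining fraction of removable variance is $e^{-b^2(1+o(1))}$ as $b\to\infty$. Conformal-type methods reach only $e^{-b^2(1+o(1))/2}$. These fractions do not depend on the distribution, the weights or the working assumption.
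4. We obtain the same limiting coverage law for the adjusted JAW, for stable algorithms with outputs in a VC-type class.

## 2 Preliminaries and Related Work

### 2.1 Covariate shift

Fix $\alpha\in(0,1)$ and a known function $w:\mathcal X\to[0,B]$. For a law $P$ of $Z=(X,Y)$ with $\mathbb E_Pw>0$, the training sample $D=(Z_1,\dots,Z_n)$ is IID from $P$. The test point is drawn independently from

$$Q_P(dz)=w(x)P(dz)/\mathbb E_Pw .$$

A method is a sequence of possibly randomized set-valued predictors $\widehat C_n$. Its conditional miscoverage and scaled *overcoverage* are

$$M_n(P)=\mathbb P\{Y_{n+1}\notin\widehat C_n(X_{n+1})\mid D\},\qquad O_n(P)=\sqrt n\,\{\alpha-M_n(P)\}.$$

A method is **valid** if $\mathbb E M_n(P)\le\alpha$ for all $n$ and $P$.

### 2.2 Weighted conformal prediction and JAW

Let $s$ be a fixed score function and $I\subseteq\{1,\dots,n\}$ a calibration set. Write $S_i=s(Z_i)$, $w_i=w(X_i)$ and $W=\sum_{i\in I}w_i$. Weighted conformal prediction at level $A$ returns

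$$\Big\{y:\ w(x)+\sum_{i\in I}w_i\mathbf 1\{S_i\ge s(x,y)\}>A\,(W+w(x))\Big\}.\tag{1}$$

JAW, which builds on the jackknife+ of Barber et al. [2021], uses leave-one-out fits $\widehat\mu_{-i}$ and residuals $R_i=|Y_i-\widehat\mu_{-i}(X_i)|$. Its upper endpoint at level $A$ is

$$\sup\Big\{y:\ w(x)+\sum_{i\in I}w_i\mathbf 1\{\widehat\mu_{-i}(x)+R_i\ge y\}>A\,(W+w(x))\Big\},\tag{2}$$

and its lower endpoint is defined symmetrically from $\widehat\mu_{-i}(x)-R_i$.

A method is of **conformal type** if it has coverage $1-\alpha$ under every weighted exchangeable law, that is, every law proportional to $w(x_{n+1})\Pi(dz_1,\dots,dz_{n+1})$ with $\Pi$ exchangeable. This class contains weighted split and full conformal prediction with any score, and all their enlargements. Conformal-type methods are valid.

The universality of conformal prediction under exchangeability is discussed by Vovk et al. [2005] and Tibshirani et al. [2026]. Vovk [2025] showed that predictors valid only for IID data can strictly dominate inductive conformal predictors, by at most a factor $e$ in the size of e-values. That factor concerns a different quantity from ours. To our knowledge, no first-order separation in the distribution of coverage at a fixed level was known.

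### 2.3 The variance of coverage

Pournaderi and Xiang [2026] bound the tails of $M_n$ for weighted conformal methods, including JAW under stability. For weighted split conformal prediction, Pournaderi [2026a,b] gives sharper bounds and limit laws, and studies estimated weights and efficiency. Isaev et al. [2026] prove minimax limits for calibration with a fixed score. Doubly robust methods have asymptotic guarantees [Qiu et al., 2023; Yang et al., 2024]. Weight clipping trades variance for a bias that must be compensated [Wang and Goel, 2026].

Our question is closer to the classical one of doing well on a submodel under a global constraint [Hodges and Lehmann, 1952; Bickel, 1984; Armstrong et al., 2025]. There the constraint is on risk. Here it is finite-sample coverage, which acts as a one-sided constraint on bias. Our lower bounds use the arguments of Hammersley [1950] and Chapman and Robbins [1951], together with the van Trees inequality [Gill and Levit, 1995].

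### 2.4 Working models

Let $\mathcal G$ be a linear space of bounded functions of $z$. The **working model** is

$$\mathcal M=\{P:\ \mathbb E_Pg=0\text{ for all }g\in\mathcal G\}.$$

Fix $P_0\in\mathcal M$ with $\mathbb E_0w=1$ under which $S=s(Z)$ has a continuous law, and put $Q_0=Q_{P_0}$. Choose $q$ with $Q_0(S>q)=\alpha$. The oracle set is $\{y:s(x,y)\le q\}$. Define

$$\ell=\mathbf 1\{S>q\},\qquad \psi=w\,(\ell-\alpha).$$

We assume that the $L^2(P_0)$ projection $g^*$ of $\psi$ onto the closure of $\mathcal G$ lies in $\mathcal G$ and is nonzero. Set

$$\psi_0=\psi-g^*,\qquad \sigma_0^2=\mathbb E_0\psi_0^2,\qquad \sigma_1^2=\mathbb E_0(g^*)^2 .$$

The overcoverage of weighted conformal prediction has asymptotic variance $\mathbb E_0\psi^2=\sigma_0^2+\sigma_1^2$. An analyst who trusted $\mathcal M$ could use $g^*$ as a control variate and remove $\sigma_1^2$. These assumptions are in force for all asymptotic statements.

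Let $\widehat\ell(z)$ be the probability, given $D$, that $y\notin\widehat C_n(x)$. A method is **consistent** if

$$d_n=\int|\widehat\ell-\ell|\,dQ_0\to0\quad\text{in probability under }P_0 .$$

Some such condition is necessary, since randomizing between the empty set and the whole line gives $M_n\equiv\alpha$. Finally, for $\rho>0$, let

$$\mathcal M_{n,\rho}=\{P\in\mathcal M:\ \chi^2(P\,\|\,P_0)\le\rho^2/n\}.$$

Throughout, $G$ and $G'$ are independent standard normal variables.

## 3 Proposed method

### 3.1 CALM: calibration at an adjusted level of miscoverage

Call $h:\mathbb R\to\mathbb R$ **safe** if it is Lipschitz, has compact support, and satisfies

$$\mathbb E\,h(\theta+G)\le0\qquad\text{for all }\theta\in\mathbb R.\tag{3}$$

A safe function may be positive in places. Put $L=\operatorname{ess\,sup}_z\{|h(z)|+(1+|z|)|h'(z)|\}$.

Use the first $n_0$ points as a pilot sample, and let $I$ index the other $m=n-n_0\ge1$ points. From the pilot, construct any function $\widehat g$ bounded in absolute value by a fixed $\Gamma$. Let $\bar g$ and $\widehat\sigma$ be the empirical mean and standard deviation of $\widehat g(Z_i)$, $i\in I$, with divisor $m$. The CALM level is

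$$A=\alpha+\frac{\widehat\sigma}{\sqrt m}\,h\!\left(\frac{\sqrt m\,\bar g}{\widehat\sigma}\right)-\frac{9L\Gamma}{m}.\tag{4}$$

The middle term is zero when $\widehat\sigma=0$. If $L\Gamma(m^{-1/2}+9/m)\ge\min(\alpha,1-\alpha)$, set $A=\alpha$ instead. Thus $A\in(0,1)$ always.

**CALM** is the set (1) at level $A$. **CALM-JAW** is the interval (2) at level $A$. Each of its leave-one-out models is trained on all the other $n-1$ points, including the pilot.

### 3.2 CALM coverage

**Theorem 1.** *Let $h$ be safe. For every $n$, every $P$ with $\mathbb E_Pw>0$, and every pilot function with $|\widehat g|\le\Gamma$:*

*(a) CALM has coverage at least $1-\alpha$. If $h\le0$, it is of conformal type.*

*(b) CALM-JAW has coverage at least $1-2\alpha$ for every symmetric algorithm.*

The working model and the continuity of the score play no role here.

### 3.3 CALM variance

For the asymptotic results we require that $n_0=o(n)$ and that, in probability under $P_0$,

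$$\|\widehat g-g^*\|_{L^2(P_0)}\to0,\qquad \sqrt n\int\widehat g\,dP_0\to0.\tag{5}$$

The second condition is automatic when $\widehat g\in\mathcal G$.

**Theorem 2.** *Let $h$ be safe and assume (5).*

*(a) CALM is consistent. Suppose $n\chi^2(P_n\|P_0)$ is bounded and $\sqrt n\,\mathbb E_{P_n}g^*/\sigma_1\to\theta$. Then under $P_n$,*

$$O_n(P_n)\ \Rightarrow\ \sigma_0G'+\sigma_1\{G-h(\theta+G)\},\tag{6}$$

*and the first two moments converge. In particular, this holds with $\theta=0$ for every sequence $P_n\in\mathcal M_{n,\rho}$.*

*(b) Under $P_0$, CALM-JAW satisfies (6) in distribution with $\theta=0$ and $s(x,y)=|y-\mu(x)|$, under the following conditions:*

- *The full-data fit $\widehat\mu$ lies in a fixed class $\mathcal F$ such that the sets $\{|y-f(x)|>t\}$ and $\{|y-f(x)|\ge t\}$, for $f\in\mathcal F$ and $t\in\mathbb R$, form a pointwise measurable VC class.*
- *$\|\widehat\mu-\mu\|_{L^1(P_0)}=o_p(1)$ and $\max_i\|\widehat\mu_{-i}-\widehat\mu\|_\infty=o_p(n^{-1/2})$.*
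- *$Y$ has a uniformly bounded conditional density given $X$.*

Taking $h=0$ recovers the normal limit of the unadjusted methods.

### 3.4 Optimality

For $a\in\mathbb R$, we measure how tightly coverage concentrates around $1-\alpha+a\sigma_1/\sqrt n$ by

$$\mathcal R_{n,\rho}(a)=\sup_{P\in\mathcal M_{n,\rho}}\mathbb E_P\{O_n(P)-a\sigma_1\}^2 .$$

Let $t>0$ solve $t-1/t=a$, and define

$$r(a)=t^{-2}e^{-t^2},\qquad r_c(a)=\mathbb E(G-a)_+^2 .$$

Thus $r(0)=1/e$ and $r_c(0)=1/2$. The corresponding value for weighted conformal prediction is $1+a^2$.

**Theorem 3.** *Fix $a\in\mathbb R$.*

*(a) Every valid, consistent method satisfies, for all $\rho>0$,*

$$\liminf_n\mathcal R_{n,\rho}(a)\ \ge\ \frac{\sigma_0^2}{1+\pi^2/\rho^2}+\sigma_1^2\,r(a).$$

*(b) Every consistent method of conformal type satisfies the same bound with $r_c(a)$ in place of $r(a)$.*

*(c) For every $\varepsilon>0$ there is a safe $h$, depending only on $(a,\varepsilon)$, such that CALM under (5) satisfies*

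$$\lim_n\mathcal R_{n,\rho}(a)\le\sigma_0^2+\sigma_1^2\{r(a)+\varepsilon\}\quad\text{for all }\rho>0.$$

*There is also a safe $h\le0$ for which this holds with $r_c(a)$.*

Say that a method has **profile** $(b,v)$ if $\mathbb EO_n\to b\sigma_1$ and $\operatorname{Var}O_n\to\sigma_0^2+v\sigma_1^2$, uniformly on $\mathcal M_{n,\rho}$ for every $\rho$.

**Corollary 4.** *The profile of a valid, consistent method lies on or above the curve*

$$b=t-\frac{1-e^{-t^2}}{t},\qquad v=\frac{e^{-t^2}(1-e^{-t^2})}{t^2},\qquad t>0.\tag{7}$$

*For a consistent method of conformal type, it lies on or above the curve*

$$b=\mathbb E\max(G,a),\qquad v=\operatorname{Var}\max(G,a),\qquad a\in\mathbb R.\tag{8}$$

*Both curves are extended by $(b,v)=(0,1)$. Under (5), CALM approaches every point of (7), and its conformal-type version approaches every point of (8). As $b\to\infty$, $\log v\sim-b^2$ on (7) and $\log v\sim-b^2/2$ on (8).*

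**Remarks.**

1. *Scope of the lower bounds.* They allow arbitrary sets, randomization and refitting. In (a), validity is needed only up to an error $o(n^{-1/2})$, uniformly over the perturbations in Appendix A.4.
2. *Overcoverage is necessary.* If $b=0$, then $v\ge1$. A method with no first-order overcoverage gains nothing from the working model.
3. *The gain is local.* By admissibility of the normal mean [Hodges and Lehmann, 1951], if $\mathbb E\{G-h(\theta+G)\}^2<1$ at $\theta=0$, then it exceeds 1 at some other $\theta$. Some laws within $O(n^{-1/2})$ of the model therefore have a larger mean squared error. Their marginal coverage is still guaranteed.
4. *Clear violations switch the correction off.* If $|\int\widehat g\,dP|$ is bounded away from zero in probability, then $A=\alpha-9L\Gamma/m$ with probability tending to one, because $h$ has compact support.

**Proof sketch.** The complete proofs are in Appendix A.

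1. *Spending across samples.* If the level changes little when one point is replaced, only its expectation matters for coverage. Condition (3) controls that expectation.
2. *A Gaussian problem.* The removable part of the overcoverage is a function $\delta(Z)$ of a statistic $Z\sim N(\theta,1)$, and the working model says $\theta=0$. Validity requires $\mathbb E_\theta\delta\ge\theta$ for all $\theta$. Conformal type requires $\delta(z)\ge z$ for almost every $z$.
3. *The solutions.* The minimizers of $\mathbb E_0(\delta-a)^2$ are an exponential and $\max(z,a)$, respectively. For $a=0$ the first is $\delta(z)=e^{z-3/2}$.
4. *Matching bounds.* Likelihood ratios give the lower bound for valid methods. Conformal-type methods must also withstand tilts by arbitrary symmetric functions, which gives the larger bound.

## 4 Examples

### 4.1 A harmless shift

Take $\mathcal G=\{(w-1)\zeta(S):\zeta\text{ bounded}\}$. The working model says that $\mathbb Ew=1$ and that the score has the same law in both populations. Then $\ell-\alpha$ is orthogonal to $\mathcal G$, so

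$$g^*=(w-1)(\ell-\alpha),\qquad \sigma_0^2=\alpha(1-\alpha).$$

Here $\sigma_0^2$ is the variance of ordinary conformal prediction without shift, and $\sigma_1^2$ is the entire cost of weighting.

Let $n_0\to\infty$ with $n_0=o(n)$, and let $\widehat q$ be the empirical $(1-\alpha)$-quantile of the pilot scores. Then

$$\widehat g=(w-1)(\mathbf 1\{S>\widehat q\}-\alpha)$$

belongs to $\mathcal G$ and satisfies (5). Hence a single method comes within $\varepsilon\sigma_1^2$ of the optimum at every harmless law with a continuous score.

If $S$ is independent of $X$, then $\sigma_1^2=\alpha(1-\alpha)(\mathbb Ew^2-1)$. The perturbations used for Theorem 3(a) then preserve the law of $X$. That bound therefore holds even for an auditor who knows both covariate distributions exactly.

### 4.2 A predictor that claims to be calibrated

Suppose a predictor comes with a nominal threshold $q_0$. Let $\mathcal G$ be the span of $w(\mathbf 1\{S>q_0\}-\alpha)$. Under this model $g^*=\psi$ and $\sigma_0=0$, and no pilot is needed.

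At equal mean overcoverage, the ratio of the best conformal-type variance to the best valid variance tends to infinity with $b$. This holds even for $w\equiv1$, so the separation is also present without any shift.

### 4.3 Comparison of the frontiers

Table 1 evaluates (7) and (8). At one standard unit of overcoverage, about 97% of the removable variance can be eliminated.

*Table 1: Smallest asymptotic fraction $v$ of $\sigma_1^2$ remaining at mean overcoverage $b\sigma_1/\sqrt n$.*

| $b$ | 0 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Weighted conformal at a fixed lower level | 1 | 1 | 1 | 1 | 1 |
| Best conformal-type method | 1 | 0.49 | 0.27 | 0.084 | 0.006 |
| Best valid method | 1 | 0.34 | 0.15 | 0.030 | 0.0005 |

## 5 Conclusion and Future Work

For IID data, bounded known weights and continuous scores, we determined the first-order limit on variance reduction from an untrusted moment assumption, among consistent methods with marginal coverage. The optimum lies outside the conformal class, and CALM approaches it with a finite-sample guarantee.

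The variance results are asymptotic, and we report no experiments. The term $9L\Gamma/m$ in (4) is not optimized and can be large at moderate sample sizes. The best finite-sample adjustment remains open, as do the frontiers for unbounded or estimated weights.

## References

T. Armstrong, P. Kline, and L. Sun. Adapting to misspecification. *Econometrica*, 2025.

R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Predictive inference with the jackknife+. *Annals of Statistics*, 49, 2021.

P. J. Bickel. Parametric robustness: small biases can be worthwhile. *Annals of Statistics*, 12, 1984.

D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22, 1951.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38, 2010.

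J. M. Hammersley. On estimating restricted parameters. *JRSS B*, 12, 1950.

J. L. Hodges and E. L. Lehmann. Some applications of the Cramér–Rao inequality. *Second Berkeley Symposium*, 1951.

J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23, 1952.

R. Isaev, A. Conrad, D. Belomestny, E. Moulines, and S. Samsonov. Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929, 2026.

JAW: Guaranteed predictive inference under covariate shift. NeurIPS submission, 2022. See also D. Prinster, A. Liu, and S. Saria, JAWS: Auditing predictive uncertainty under covariate shift, *NeurIPS*, 2022.

M. Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026a.

M. Pournaderi. Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052, 2026b.

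M. Pournaderi and Y. Xiang. Training-conditional coverage bounds under covariate shift. *TMLR*, 2026.

H. Qiu, E. Dobriban, and E. Tchetgen Tchetgen. Prediction sets adaptive to unknown covariate shift. *JRSS B*, 85, 2023.

R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.

R. J. Tibshirani, R. F. Barber, and A. Ramdas. Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

V. Vovk. Inductive randomness predictors: beyond conformal. arXiv:2503.02803, 2025.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

J. Wang and S. Goel. Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072, 2026.

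Y. Yang, A. K. Kuchibhotla, and E. Tchetgen Tchetgen. Doubly robust calibration of prediction sets under covariate shift. *JRSS B*, 86, 2024.

## A Proofs

### A.1 Proof of Theorem 1

Condition on the pilot. We first find a constant $\Delta\ge0$ with two properties: replacing one calibration point changes $A$ by at most $\Delta$, and

$$\mathbb EA+\Delta\le\alpha.\tag{9}$$

If the fallback $A=\alpha$ is used, take $\Delta=0$. Otherwise argue as follows.

**Step 1: sensitivity of the level.** Put $F(x,\sigma)=\sigma h(x/\sigma)$ and $F(x,0)=0$. This function is continuous. Its partial derivatives are $h'(z)$ and $h(z)-zh'(z)$ at $z=x/\sigma$, so

$$|F(x,\sigma)-F(x',\sigma')|\le L(|x-x'|+|\sigma-\sigma'|).$$

Replacing one point changes each of $\sqrt m\,\bar g$ and $\widehat\sigma$ by at most $2\Gamma/\sqrt m$. For $\widehat\sigma$ this holds because it is a seminorm of the data vector. We may therefore take $\Delta=4L\Gamma/m$.

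**Step 2: mean of the level.** Let $\nu$ and $\sigma^2$ be the mean and variance of $\widehat g(Z)$. If $\sigma=0$, the middle term of (4) vanishes and (9) holds. Suppose $\sigma>0$.

The mean central limit theorem [Goldstein, 2010] states that the Wasserstein-1 distance between the standardized sum of $m$ IID centered variables $\xi_i$ of variance $\sigma^2$ and $N(0,1)$ is at most $\mathbb E|\xi_1|^3/(\sigma^3\sqrt m)$. Since $|\widehat g-\nu|\le2\Gamma$, the distance between $\sqrt m\,\bar g$ and $N(\sqrt m\,\nu,\sigma^2)$ is at most $2\Gamma/\sqrt m$.

Let $\widetilde\sigma^2=m^{-1}\sum_{i\in I}(\widehat g(Z_i)-\nu)^2=\widehat\sigma^2+(\bar g-\nu)^2$. Then

$$\mathbb E|\widehat\sigma-\sigma|\le\mathbb E|\bar g-\nu|+\frac{\mathbb E|\widetilde\sigma^2-\sigma^2|}{\sigma}\le\frac{\Gamma}{\sqrt m}+\frac{2\Gamma}{\sqrt m}.$$

By (3),

$$\mathbb EF(\sqrt m\,\bar g,\widehat\sigma)\le\sigma\,\mathbb Eh(\sqrt m\,\nu/\sigma+G)+\frac{5L\Gamma}{\sqrt m}\le\frac{5L\Gamma}{\sqrt m}.$$

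Thus $\mathbb EA\le\alpha-4L\Gamma/m$, which is (9).

**Step 3: counting strange points.** This step follows Tibshirani et al. [2019] and JAW [2022]. Let $J=I\cup\{n+1\}$ and $W_+=\sum_{j\in J}w_j$. For $i\in J$, let $A_i$ be the level computed from $J\setminus\{i\}$, and put $\beta=\min_iA_i+\Delta$. Then $\beta$ is symmetric in the points of $J$, and $A\le\beta\le A+\Delta$.

For CALM, let $c_{ij}=\mathbf 1\{S_j\ge S_i\}$. For CALM-JAW, let $c_{ii}=1$ and $c_{ij}=\mathbf 1\{R_{ji}\ge R_{ij}\}$. Here $R_{ij}$ is the residual of point $i$ under the model trained on all $n+1$ points except $i$ and $j$. Define

$$\mathcal S=\Big\{i\in J:\ \sum_{j\in J}w_jc_{ij}\le\beta W_+\Big\},\qquad w(\mathcal S)=\sum_{i\in\mathcal S}w_i .$$

In both cases, miscoverage implies $n+1\in\mathcal S$.

For CALM, the member of $\mathcal S$ with the smallest score shows that $w(\mathcal S)\le\beta W_+$. For CALM-JAW, $c_{ij}+c_{ji}\ge1$ gives

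$$\tfrac12w(\mathcal S)^2\le\sum_{i,j\in\mathcal S}w_iw_jc_{ij}\le\beta W_+w(\mathcal S).$$

Hence $w(\mathcal S)\le k\beta W_+$, with $k=1$ for CALM and $k=2$ for CALM-JAW.

**Step 4: averaging.** Take expectations under $P^{m+1}$. By symmetry, the miscoverage probability is at most

$$\frac{\mathbb E[w_{n+1}\mathbf 1\{n+1\in\mathcal S\}]}{\mathbb Ew}=\frac{\mathbb E\,w(\mathcal S)}{(m+1)\mathbb Ew}\le\frac{k\,\mathbb E[\beta w_{n+1}]}{\mathbb Ew}\le k(\mathbb EA+\Delta)\le k\alpha .$$

The second inequality uses the independence of $A$ and the test point.

If $h\le0$, then $A\le\alpha$. CALM then contains the weighted conformal set at level $\alpha$, so it is of conformal type. ∎

### A.2 A change of measure

Write $T=O_n(P_0)$ and regard it as a statistic.

**Lemma 5.** *Fix a consistent method and $\rho<\infty$. If $\chi^2(P\|P_0)\le\rho^2/n$, put $f=\sqrt n\,(dP/dP_0-1)$ and $\kappa=\mathbb E_Pw$. Then $\kappa=1+O(n^{-1/2})$ and*

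$$\kappa\,O_n(P)=T-\mathbb E_0[\psi f]-e_n,\qquad \mathbb E_Pe_n^2\to0,\tag{10}$$

*uniformly over such $P$. Moreover, every statistic $V$ satisfies*

$$\mathbb E_PV^2\le e^{\rho^2/2}(\mathbb E_0V^4)^{1/2}.\tag{11}$$

*Proof.* The sample likelihood ratio has second moment at most $(1+\rho^2/n)^n\le e^{\rho^2}$ under $P_0$. Cauchy–Schwarz gives (11). Also $|\kappa-1|\le B\rho/\sqrt n$.

We have

$$\kappa O_n(P)=-\sqrt n\int w(\widehat\ell-\alpha)(1+f/\sqrt n)\,dP_0.$$

This is (10) with $e_n=\int w(\widehat\ell-\ell)f\,dP_0$. Since $|e_n|\le\rho\sqrt{Bd_n}$ and $d_n\le1$, consistency and (11) complete the proof. ∎

### A.3 Proof of Theorem 2

Work first under $P_0$, and let $\mathbb P_m$ denote the average over $I$. Let $\widehat s=s$ in part (a), and $\widehat s(x,y)=|y-\widehat\mu(x)|$ in part (b). Define

$$\widehat Q(C)=W^{-1}\sum_{i\in I}w_i\mathbf 1_C(Z_i),\qquad\widehat t(\beta)=\sup\{t:\widehat Q(\widehat s\ge t)>\beta\}.$$

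Hoeffding's inequality gives $W\ge m/2$ outside an event of exponentially small probability. That event can be ignored in all limits and moment bounds below, since $|O_n|\le\sqrt n$.

**Step 1: the weighted quantile.** The relevant sets $C$ lie in a VC class, and

$$\widehat Q(C)-Q_0(C)=(m/W)\,\mathbb P_m[w(\mathbf 1_C-Q_0(C))].$$

The functions $w\mathbf 1_C$ are bounded and have a finite uniform entropy integral. Their empirical process is therefore asymptotically equicontinuous in $L^2(P_0)$, and its supremum has bounded moments of every order [van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.14.1]. In particular, $E_m=\sup_C|\widehat Q(C)-Q_0(C)|$ is $O(m^{-1/2})$ in every $L^p$.

For $\beta\in(0,1)$ and $\widehat t=\widehat t(\beta)$,

$$\widehat Q(\widehat s>\widehat t)\le\beta<\widehat Q(\widehat s\ge\widehat t).\tag{12}$$

As $Q_0(\widehat s=\widehat t)=0$, it follows that $|Q_0(\widehat s>\widehat t)-\beta|\le E_m$.

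Now let $\beta=\alpha+O_p(n^{-1/2})$ be data dependent. Then $Q_0(\widehat s>\widehat t)\to\alpha$ in probability. The score $\widehat s$ converges to $s$ in $Q_0$-measure, and $s$ has a uniformly continuous distribution function. Hence $\{\widehat s>\widehat t\}$ converges in $Q_0$-measure to $\{s>q\}$, in probability.

Applying equicontinuity to both sets in (12) gives

$$Q_0(\widehat s>\widehat t(\beta))=\beta-\mathbb P_m\psi+o_p(n^{-1/2}).\tag{13}$$

**Step 2: the prediction sets.** The set (1) equals $\{y:s(x,y)\le\widehat t(\beta(x))\}$, where

$$\beta(x)=A-(1-A)w(x)/W\in[A-B/W,\,A].$$

It is thus sandwiched between the sets with thresholds $\widehat t(A)$ and $\widehat t(A-B/W)$. Since $|A-\alpha|\le10L\Gamma/\sqrt m$, Step 1 shows that CALM is consistent, that $T$ is bounded in every $L^p$, and that

$$M_n(P_0)=A-\mathbb P_m\psi+o_p(n^{-1/2}).\tag{14}$$

For CALM-JAW, let $\eta_n=\max_i\|\widehat\mu_{-i}-\widehat\mu\|_\infty$. Each $\widehat\mu_{-i}(x)\pm R_i$ is within $2\eta_n$ of $\widehat\mu(x)\pm\widehat s(Z_i)$. The endpoints are therefore within $2\eta_n$ of $\widehat\mu(x)\pm\widehat t(\beta(x))$. By the density bound, this changes miscoverage by $O(\eta_n)$. So (14) holds again.

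**Step 3: the limit.** Put $G_m=\sqrt m\,\mathbb P_mg^*/\sigma_1$. Conditionally on the pilot, (5) and Chebyshev's inequality give

$$\sqrt m\,\bar g=\sigma_1G_m+o_p(1),\qquad\widehat\sigma=\sigma_1+o_p(1).$$

Substituting (4) into (14) and using $m/n\to1$, we obtain

$$T=\sqrt m\,\mathbb P_m\psi_0+\sigma_1\{G_m-h(G_m)\}+o_p(1).\tag{15}$$

Because $\psi_0$ and $g^*$ are orthogonal, the central limit theorem proves (b).

In part (a), all terms of (15) are bounded in every $L^p$. The remainder thus tends to zero in $L^4$ under $P_0$, and by (11) in $L^2$ under $P_n$. Lemma 5 and the identity $\mathbb E_0[\psi f]=\sqrt n\,\mathbb E_{P_n}\psi$ now give

$$O_n(P_n)=\sqrt m\,(\mathbb P_m\psi-\mathbb E_{P_n}\psi)-\sigma_1h(G_m)+o_{L^2}(1).$$

The summands are bounded and $P_n\to P_0$ in total variation. The triangular-array central limit theorem yields (6). The leading terms have bounded fourth moments, so the first two moments converge. ∎

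### A.4 Proof of Theorem 3(a) and (b)

**Setup.** Let $f_1=g^*/\sigma_1$ and $f_0=\psi_0/\sigma_0$. These functions are bounded, centered and orthonormal under $P_0$. If $\sigma_0=0$, put $f_0=0$ and omit $\varphi_0$ below. For $|u|\le\rho$, fixed $\theta$ and large $n$, define

$$dP_{u,\theta}=\{1+(uf_0+\theta f_1)/\sqrt n\}\,dP_0 .$$

Since $f_0$ is orthogonal to $\mathcal G$, we have $P_{u,0}\in\mathcal M_{n,\rho}$. Also,

$$\mathbb E_0[\psi(uf_0+\theta f_1)]=u\sigma_0+\theta\sigma_1.$$

Draw $u$ from the density $p(u)=\rho^{-1}\cos^2(\pi u/2\rho)$ on $[-\rho,\rho]$, which has Fisher information $\pi^2/\rho^2$. Given $u$, draw $D$ from $P_{u,0}^n$. Write $\mathbb E$ for expectation under this joint law, and put

$$\xi=T-u\sigma_0-a\sigma_1 .$$

Lemma 5 gives

$$(\mathbb E\xi^2)^{1/2}\le(1+o(1))\,\mathcal R_{n,\rho}(a)^{1/2}+o(1).$$

It is therefore enough to bound $\mathbb E\xi^2$ from below.

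Let $\Lambda_u=dP^n_{u,0}/dP_0^n$ and $\varphi_0=\partial_u\log\{p(u)\Lambda_u\}$. Since $p(\pm\rho)=0$, integration by parts in $u$ gives $\mathbb E[\xi\varphi_0]=\sigma_0$. It also gives $\mathbb E[V\varphi_0]=0$ for every bounded function $V$ of the data alone. Direct calculation gives

$$\mathbb E\varphi_0^2=\frac{\pi^2}{\rho^2}+\int p(u)\,\mathbb E_0\frac{f_0^2}{1+uf_0/\sqrt n}\,du\ \to\ 1+\frac{\pi^2}{\rho^2}.$$

Suppose that another variable $\varphi_1$ satisfies, for some $c,k>0$,

$$\mathbb E[\varphi_0\varphi_1]\to0,\qquad\mathbb E\varphi_1^2\to k,\qquad\liminf\mathbb E[\xi\varphi_1]\ge\sigma_1c .$$

Expand $\mathbb E(\xi-\lambda_0\varphi_0-\lambda_1\varphi_1)^2\ge0$ with $\lambda_0=\sigma_0/(1+\pi^2/\rho^2)$ and $\lambda_1=\sigma_1c/k$. This gives

$$\liminf\mathbb E\xi^2\ge\frac{\sigma_0^2}{1+\pi^2/\rho^2}+\sigma_1^2\,\frac{c^2}{k}.\tag{16}$$

**Valid methods.** Let $t>0$ satisfy $t-1/t=a$, and take $\varphi_1=dP^n_{u,t}/dP^n_{u,0}$. Validity at $P_{u,t}$ and Lemma 5 imply

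$$\mathbb E_{P_{u,t}}T\ge u\sigma_0+t\sigma_1-o(1),$$

uniformly in $u$. We may thus take $c=t-a=1/t$. Moreover,

$$\mathbb E\varphi_1^2=\int p(u)\Big(1+\frac{t^2}{n}\,\mathbb E_0\frac{f_1^2}{1+uf_0/\sqrt n}\Big)^ndu\to e^{t^2},$$

$$\mathbb E[\varphi_0\varphi_1]=t\int p(u)\,\mathbb E_0\frac{f_0f_1}{1+uf_0/\sqrt n}\,du\to0 .$$

So (16) holds with $c^2/k=r(a)$, which proves (a).

**Conformal-type methods.** Let $\phi\ge0$ be smooth and compactly supported, with $c=\mathbb E[(G-a)\phi(G)]>0$. Put

$$H_n=n^{-1/2}\sum_{i\le n}f_1(Z_i),\qquad\varphi_1=\phi(H_n).$$

Then $\mathbb E[\varphi_0\varphi_1]=0$. Under each $P_{u,0}$, the function $f_1$ has mean zero and $H_n\Rightarrow G$. By bounded convergence, $\mathbb E\varphi_1^2\to\mathbb E\phi(G)^2$.

Tilting $P_{u,0}^{n+1}$ by $\phi(H_n+f_1(Z_{n+1})/\sqrt n)$ gives an exchangeable law after normalization. The conformal-type guarantee for that law reads

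$$\mathbb E_{P_{u,0}^{n+1}}\Big[w(X_{n+1})\{\widehat\ell(Z_{n+1})-\alpha\}\,\phi\big(H_n+f_1(Z_{n+1})/\sqrt n\big)\Big]\le0 .$$

Expand $\phi$ about $H_n$, with remainder $O(1/n)$. Multiply by $\sqrt n$ and integrate out $Z_{n+1}$ to obtain

$$\mathbb E_{P_{u,0}}\big[\kappa O_n(P_{u,0})\phi(H_n)\big]\ge\mathbb E_{P_{u,0}}\Big[\phi'(H_n)\int w(\widehat\ell-\alpha)f_1\,dP_{u,0}\Big]-O(n^{-1/2}).$$

The inner integral equals $\sigma_1+O(d_n+n^{-1/2})$, and $\mathbb E_{P_{u,0}}d_n\to0$ by (11). Apply Lemma 5 to the left side and integrate over $u$. The identity $\mathbb E\phi'(G)=\mathbb E[G\phi(G)]$ then gives

$$\liminf\mathbb E[\xi\varphi_1]\ge\sigma_1\{\mathbb E\phi'(G)-a\,\mathbb E\phi(G)\}=\sigma_1c .$$

Apply (16), and let $\phi$ approach $(z-a)_+$ in Gaussian $L^2$. Then $c^2/k\to r_c(a)$, which proves (b). ∎

### A.5 Proof of Theorem 3(c)

Theorem 2(a), applied to arbitrary sequences in $\mathcal M_{n,\rho}$, gives

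$$\mathcal R_{n,\rho}(a)\to\sigma_0^2+\sigma_1^2\,\mathbb E\{G-h(G)-a\}^2.\tag{17}$$

With $t-1/t=a$ and $t>0$, define

$$h_a(z)=z-a-t^{-1}e^{tz-3t^2/2}.$$

The inequality $e^x\ge1+x$ shows that

$$\mathbb Eh_a(\theta+G)=\theta-a-t^{-1}e^{t(\theta-t)}\le0\quad\text{for all }\theta.$$

Also $\mathbb E\{G-h_a(G)-a\}^2=t^{-2}e^{-t^2}=r(a)$. It remains to approximate $h_a$ by safe functions.

Choose $z_0,H>0$ such that $h_a\le H$ everywhere and $h_a\le0$ outside $[-z_0,z_0]$. For $\eta>0$ and $K\ge2(z_0+2)$, put

$$\chi_K(z)=\min\{1,(K+1-|z|)_+\},\qquad h=(h_a-\eta)\chi_K .$$

This function is Lipschitz and compactly supported. We check (3) for fixed $\eta$ and large $K$.

- Suppose $|\theta|\le K/2$. For some $C$ we have $|h_a(z)-\eta|\le Ce^{t|z|}$. Hence
$$\mathbb Eh(\theta+G)\le-\eta+Ce^{tK/2}\,\mathbb E\big[e^{t|G|}\mathbf 1\{|G|>K/2\}\big],$$
which is negative for large $K$.
- Suppose $\theta>K/2$. We have $h\le H$ on $[-z_0,z_0]$, $h\le-\eta$ on $[z_0+1,z_0+2]$, and $h\le0$ elsewhere. With $\gamma$ the standard normal density,
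$$\mathbb Eh(\theta+G)\le2z_0H\,\gamma(\theta-z_0)-\eta\,\gamma(\theta-z_0-1).$$
The ratio $\gamma(\theta-z_0-1)/\gamma(\theta-z_0)$ equals $e^{\theta-z_0-1/2}$. So the bound is negative for all $\theta>K/2$ once $K$ is large. The case $\theta<-K/2$ is symmetric.

As $\eta\to0$ and $K\to\infty$, these safe functions converge to $h_a$ in Gaussian $L^2$. By (17), this proves the first claim.

For the second claim, take $h(z)=-(a-z)_+\chi_K(z)$. It is safe because it is nonpositive. As $K\to\infty$, $z-h(z)$ converges to $\max(z,a)$ in Gaussian $L^2$, and $\mathbb E\{\max(G,a)-a\}^2=r_c(a)$. ∎

### A.6 Proof of Corollary 4

Validity gives $b\ge0$. Letting $\rho\to\infty$ in Theorem 3(a) shows that every profile satisfies

$$v+(b-a)^2\ge r(a)\quad\text{for all }a.\tag{18}$$

The variable $G-h_a(G)=a+t^{-1}e^{tG-3t^2/2}$ has the mean and variance in (7), and this pair gives equality in (18). Its mean increases continuously from $0$ to $\infty$ with $t$. Given $b>0$, choose the matching $t$; then (18) is the claimed bound on $v$. For $b=0$, use $r(a)-a^2\to1$ as $a\to-\infty$.

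The same argument with $r_c(a)$ and $\max(G,a)$ gives (8). The approximations in Appendix A.5 converge in Gaussian $L^2$, so by Theorem 2(a) their profiles approach the stated points. The point $(0,1)$ is attained by $h=0$.

Finally, as $b\to\infty$, we have $b\sim t$ and $\log v\sim-t^2$ on (7). On (8), $b\sim a$, and the normal tail gives $\log v\sim-a^2/2$. ∎
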